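# Line-up Elections with Voter Rankings and Known Candidate and Position Locations Have Optimal Deterministic Distortion 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric line-up election, $\ell$ positions must be filled by distinct candidates from a pool of size $m$. For each appointment, a voter pays her distance to the candidate plus the candidate's distance to the position. Jerrett, Han, and Anshelevich showed that no deterministic mechanism has distortion below 3 if it knows only the voters' rankings, or only the locations of the candidates and positions. With both kinds of information they obtained $25/9$, for a single position.

We show that with both kinds of information, the best deterministic guarantee that holds for all $m$ and $\ell$ is exactly 2. Our mechanism runs in polynomial time and reads only the first $3\ell$ entries of each ranking. For one position, the exact value is $2-\frac{1}{2m-1}$. Using full rankings and time exponential in $\ell$, we also achieve the optimal bound of 2 for the maximum voter cost.

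We add two tight deterministic bounds for the social cost that use no locations. Voter rankings alone give distortion 3 for two positions. Voter rankings and the identity of the fittest candidate give distortion 2 for one position.

## 1 Introduction

In the spatial model of voting, voters and candidates are points of a metric space, and each voter would like the winner to be close to her. A mechanism usually sees rankings rather than distances. Its *distortion* is the worst-case ratio between the cost of its outcome and the cost of the best outcome [3]. For deterministic single-winner elections the best possible distortion is 3 [10, 13]. This barrier remains even if the mechanism knows exactly where every candidate is [5].

Many elections fill several different jobs at once. A club chooses a president and a treasurer, and a company chooses a separate warehouse for each of its products. These are *line-up elections* [7]. In their metric version, due to Jerrett, Han, and Anshelevich [12], the positions are also points of the space. Assigning candidate $c$ to position $p$ costs voter $v$ the amount $d(v,c)+d(c,p)$. In the warehouse example, this is the length of the route from the producer through the warehouse to the customer. The producers and the sites are public, while the customers may only tell us which site they prefer for each product.

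One finding of [12] separates this model from ordinary voting. Rankings alone cannot beat distortion 3, and neither can the locations of candidates and positions. Together they can, at least for one position: the distortion is $5/3$ for two candidates and at most $25/9$ for any number. For general line-ups, the best bound remained the 3 obtained by ignoring the voters.

This leaves two questions. How much is gained by combining the two kinds of information? Does the gain survive when positions compete for the same candidates? The second question has a difficulty of its own. A voter ranks the candidates separately for each position, so her rankings need not identify even her own favorite line-up. We therefore cannot treat line-ups as the alternatives of one large election.

We answer both questions. The optimal guarantee is 2, and it holds for any number of positions.

### 1.1 Our Contributions

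Table 1 lists our results. All mechanisms and lower bounds in this paper are deterministic.

| Information | Objective | Election | Upper bound from [12] | This paper |
|---|---|---|---|---|
| VP+LOC | social cost | $(m,\ell)$ | $3$ | $2\ \ (2)$ |
| VP+LOC | social cost | $(m,1)$ | $\frac{25}{9}$; $\frac53$ if $m=2$ | $2-\frac1{2m-1}\ \ \left(2-\frac1{2m-1}\right)$ |
| VP+LOC | maximum cost | $(m,\ell)$ | left open | $2\ \ (2)$ |
| VP+PP | social cost | $(m,1)$ | $3$; $2$ if $m=2$ | $2\ \ (2)$ |
| VP | social cost | $(m,2)$ | $7$ | $3\ \ (3)$ |

*Table 1. VP means voter preferences, PP means position preferences (the order of candidates by fitness), and LOC means candidate and position locations. Lower bounds are in parentheses. The second row is tight for every $m\ge2$. The others are tight in the worst case over their parameters.*

In Section 3 we consider mechanisms that know voter preferences and locations. We first find the exact distortion for one position, which tends to 2 as $m$ grows. We then prove our main result, Theorem 3.4: a polynomial-time mechanism has distortion at most 2 for all $m$ and $\ell$. The mechanism turns the rankings into an optimistic estimate of the cost of every line-up. If some line-up has a small estimate, it returns the one with the smallest. Otherwise it returns the line-up with the best total fitness.

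The analysis compares our line-up with the optimum along alternating paths. On each path, we charge part of a voter's loss to two reassignments that stay within that path, apart from one spare candidate. Reassignments on different paths can be made simultaneously. Their total gain in fitness is therefore bounded by a quantity that the mechanism knows.

In Section 4 we turn to the maximum voter cost, an objective raised as an open question in [12]. With full rankings and locations the optimal distortion is again 2, now for every $\ell$ and every $m\ge 2\ell$. The upper bound covers a family of objectives between the average and the maximum. This mechanism takes time exponential in $\ell$.

In Section 5 we remove the locations. For one position, distortion 2 needs only the rankings and the name of the fittest candidate. For two positions, rankings alone give the optimal distortion 3. We do not determine the optimal distortion from rankings alone for three or more positions.

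### 1.2 Related Work

Boehmer et al. [7] introduced line-up elections and studied them axiomatically. The metric model comes from [12], which is the work closest to ours. For general line-ups it gives distortion 7 from voter preferences, 5 from position preferences, and 3 from locations. We use its location-only mechanism as a fallback. Its bound of $25/9$ comes from applying the two-candidate bound twice in a tournament.

For standard elections, Anshelevich et al. [3] proved the lower bound of 3, and Gkatzelis, Halpern, and Shah [10] matched it. Kizilkaya and Kempe [13] found the simpler Plurality Veto rule, whose veto procedure we use in Section 5. Berger et al. [6] give extra support to a predicted winner in such a procedure. Theorem 5.2 applies their idea with the fittest candidate as the prediction.

Anshelevich and Zhu [5] studied known candidate locations. They move each voter to her first choice and solve the resulting instance, obtaining distortion 3 for voting and for a broad class of assignment problems. Our single-position mechanism is their rule with the fitness term added. The sharp analysis and the lower bound are new. Other work goes below 3 by asking voters for cardinal information, such as preference strengths [1] or threshold approvals [4]; see [11] for related questions about facility assignment. Our voters report only rankings.

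Line-up elections also contain a matching problem. For ordinal minimum-cost matching, Anari, Charikar, and Ramakrishnan [2] proved a logarithmic lower bound and a quadratic upper bound, and Charikar et al. [8] recently obtained sublinear distortion. For committees with additive costs and no positions, repeating a single-winner rule preserves its distortion [9]. That argument relies on the seats being interchangeable, which fails in a line-up.

## 2 Model and Preliminaries

An $(m,\ell)$-line-up election has a set $\mathcal V$ of $n$ voters, a set $\mathcal C$ of $m$ candidates, and a set $\mathcal P$ of $\ell\le m$ positions. All lie in a metric space with distance $d$, and several may share a point. An outcome is a *matching*, that is, an injective map $M:\mathcal P\to\mathcal C$. We write $\operatorname{cand}(M)$ for its image and define

$$w_v(p,c)=d(v,c)+d(c,p),\qquad \operatorname{cost}_v(M)=\sum_{p\in\mathcal P}w_v(p,M(p)).$$

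The *social cost* is $\operatorname{cost}(M)=\sum_{v}\operatorname{cost}_v(M)$.

We consider the three kinds of information from [12].

- **Voter preferences.** For each voter $v$ and position $p$, we have a ranking $\succ_{v,p}$ of $\mathcal C$ such that $c\succ_{v,p}c'$ implies $w_v(p,c)\le w_v(p,c')$. Ties may be broken arbitrarily.
- **Position preferences.** For each $p$, we have a ranking of $\mathcal C$ by $d(c,p)$.
- **Locations.** We know all distances within $\mathcal C\cup\mathcal P$.

A metric is *consistent* if it agrees with the information given to the mechanism.

**Definition 2.1.** A mechanism has *distortion* at most $D$ if its output $M$ satisfies $\operatorname{cost}(M)\le D\cdot\operatorname{cost}(O)$ for every input, every consistent metric, and every matching $O$.

Let $\operatorname{fit}(M)=\sum_p d(M(p),p)$. Throughout, $M_0$ is a matching that minimizes this quantity, and $F=\operatorname{fit}(M_0)$. Both can be computed from the locations. The following inequality underlies the location-only bound of [12].

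**Lemma 2.1.** *For every voter $v$ and matching $O$, we have $\operatorname{cost}_v(M_0)\le \operatorname{cost}_v(O)+2F$.*

*Proof.* For each $p$, the triangle inequality gives

$$w_v(p,M_0(p))\le d(v,p)+2d(M_0(p),p)\le w_v(p,O(p))+2d(M_0(p),p).$$

Sum over $p$. ∎

To compare two matchings $M$ and $O$, join each position $p$ to $M(p)$ and to $O(p)$. Ignoring isolated candidates, this graph has two kinds of *components*. In a *cycle*, $M$ and $O$ use the same set of candidates. This includes the case $M(p)=O(p)$. A *path* has the form

$$c_0,\ p_1,\ c_1,\ \dots,\ p_k,\ c_k\qquad\text{with } M(p_i)=c_{i-1},\quad O(p_i)=c_i. \tag{1}$$

Here only $M$ uses $c_0$, only $O$ uses $c_k$, and both use $c_1,\dots,c_{k-1}$. The *loss* of voter $v$ on a component $Q$ is

$$R_v(Q)=\sum_{p\in Q}\big[w_v(p,M(p))-w_v(p,O(p))\big].$$

Her losses add up to $\operatorname{cost}_v(M)-\operatorname{cost}_v(O)$.

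**Lemma 2.2.** *Give each component $Q$ a set $X_Q\subseteq\mathcal C$ containing its candidates, with these sets pairwise disjoint. Define the* gain

$$G(Q)=\max_N\ \sum_{p\in Q}\big[d(M(p),p)-d(N(p),p)\big],$$

*where $N$ ranges over injective maps from the positions of $Q$ to $X_Q$. Then:*

1. *$G(Q)\ge0$ for every component $Q$.*
2. *$\sum_Q G(Q)\le \operatorname{fit}(M)-F$.*
3. *If $Q$ is a cycle, then $R_v(Q)\le G(Q)$ for every voter $v$.*

*Proof.* For the first claim, take $N=M$. For the second, the maximizing maps use disjoint sets of candidates, so together they form a matching. Its fitness is $\operatorname{fit}(M)-\sum_QG(Q)$, which is at least $F$. For the third, the distances from $v$ cancel around a cycle. Thus $R_v(Q)$ is the value obtained with $N=O$. ∎

## 3 Knowing Voter Preferences and Locations

We begin with a single position. This case shows where the constant 2 comes from and supplies the lower bound for the general problem.

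**Theorem 3.1.** *Let $m\ge2$. For $(m,1)$-line-up elections, there is a mechanism with distortion at most $2-\frac1{2m-1}$ that uses the locations and the voters' first choices. No deterministic mechanism does better, even with the locations and full voter preferences.*

*Proof.* Let $p$ be the position and $t_v$ the first choice of voter $v$. The mechanism selects a candidate $A$ minimizing

$$h(c)=\frac1n\sum_v\big[d(t_v,c)+d(c,p)-d(t_v,p)\big].$$

Let $o$ be an optimal candidate, and set

$$W=\frac{\operatorname{cost}(o)}n,\qquad \Delta=\frac{\operatorname{cost}(A)-\operatorname{cost}(o)}n,\qquad \tau=\frac1n\sum_vd(t_v,p).$$

We may assume $\Delta>0$. Since $w_v(p,t_v)\le w_v(p,o)$, we have

$$w_v(p,A)-w_v(p,o)\le w_v(p,A)-w_v(p,t_v)\le d(t_v,A)+d(A,p)-d(t_v,p).$$

Hence $\Delta\le h(A)\le h(c)$ for every candidate $c$. We use this in two ways.

First take $c=o$. We have

$$d(t_v,o)+d(o,p)\le d(t_v,v)+w_v(p,o)\le 2w_v(p,o)-d(t_v,p),$$

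and so $\Delta\le 2W-2\tau$.

Next, let $x_c$ be the fraction of voters whose first choice is $c$. These voters contribute zero to $h(c)$. The term of every other voter is at most $2d(c,p)$. Thus $\Delta\le 2(1-x_c)d(c,p)$ for every $c$, and in particular $x_c<1$. By convexity of $x/(1-x)$,

$$2\tau=\sum_c2x_c\,d(c,p)\ \ge\ \Delta\sum_c\frac{x_c}{1-x_c}\ \ge\ \Delta\,\frac m{m-1}.$$

The two inequalities give $\Delta\le\frac{2m-2}{2m-1}W$, which is the upper bound.

For the lower bound, take candidates $c_1,\dots,c_m$ at distance 1 from $p$ and distance 2 from each other. There are $m$ voters, and voter $v_i$ ranks

$$c_i\succ c_{i+1}\succ\dots\succ c_m\succ c_1\succ\dots\succ c_{i-1}.$$

By the cyclic symmetry of the instance, we may assume that the mechanism selects $c_1$.

Form a graph with unit edges from $p$ to every candidate, and from each $v_i$ with $i<m$ to $c_i,\dots,c_m$. Place $v_m$ at $c_m$ and use shortest-path distances. This metric agrees with the given locations. For $i<m$, voter $v_i$ pays 2 for each of $c_i,\dots,c_m$ and 4 for every other candidate. Voter $v_m$ pays 1 for $c_m$ and 3 for every other candidate. The metric is therefore consistent, and

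$$\frac{\operatorname{cost}(c_1)}{\operatorname{cost}(c_m)}=\frac{2+4(m-2)+3}{2(m-1)+1}=2-\frac1{2m-1}.\qquad∎$$

We now allow any number of positions. A voter's first choices may then fail to form a matching, so we look further down her rankings.

Say that $v$ *lists* a candidate for $p$ if it is among the first $\min\{m,3\ell\}$ entries of $\succ_{v,p}$. Call $(p,t)$ a *witness* for $(v,c)$ if $t=c$, or if $v$ lists $t$ for $p$ and $t\succ_{v,p}c$. The listed entries determine all witnesses. Define

$$L_v(c)=\max_{(p,t)\text{ a witness for }(v,c)}\ \frac{d(t,c)+d(t,p)-d(c,p)}2 .$$

This number is a lower bound on the distance from $v$ to $c$. It also limits how much $v$ loses by getting $c$ instead of a candidate she lists above it.

**Lemma 3.2.** *We have $0\le L_v(c)\le d(v,c)$. Moreover, every witness $(p,t)$ for $(v,c)$ satisfies*

$$w_v(p,c)-w_v(p,t)\le 2L_v(c)+2\big[d(c,p)-d(t,p)\big].$$

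*Proof.* Taking $t=c$ shows that $L_v(c)\ge0$. Every witness satisfies $w_v(p,t)\le w_v(p,c)$, so

$$d(t,c)+d(t,p)\le d(v,c)+w_v(p,t)\le 2d(v,c)+d(c,p).$$

This gives $L_v(c)\le d(v,c)$.

For the last claim, the triangle inequality gives $w_v(p,c)-w_v(p,t)\le d(t,c)+d(c,p)-d(t,p)$. By the definition of $L_v(c)$, we also have $d(t,c)\le 2L_v(c)+d(c,p)-d(t,p)$. ∎

Replacing each unknown distance by its lower bound gives the *estimate* of a matching:

$$\operatorname{est}_v(M)=\sum_{c\in\operatorname{cand}(M)}L_v(c)+\operatorname{fit}(M),\qquad \operatorname{est}(M)=\sum_v\operatorname{est}_v(M).$$

By Lemma 3.2, $\operatorname{est}(M)\le\operatorname{cost}(M)$ in every consistent metric. Our mechanism is the following.

> **Optimistic Matching.** Compute a matching $M_1$ minimizing $\operatorname{est}$. If $\operatorname{est}(M_1)\le 2nF$, return $M_1$. Otherwise return $M_0$.

The next lemma is the main step of the analysis. It holds for each voter separately and for any two matchings.

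**Lemma 3.3.** *For every consistent metric, every voter $v$, and all matchings $M$ and $O$,*

$$\operatorname{cost}_v(M)\ \le\ 2\operatorname{cost}_v(O)+2\operatorname{est}_v(M)-\operatorname{est}_v(O)-2F.$$

*Proof.* Fix $v$ and split $M$ and $O$ into components. We first give each path, written as in (1), a candidate $t$ that $v$ lists for $p_1$.

If she lists $c_0$ for $p_1$, let $t=c_0$. Otherwise she lists exactly $3\ell$ candidates for $p_1$. In that case, let $t$ be one of them that is used by neither matching and has not been given to an earlier path. These conditions exclude at most $2\ell+(\ell-1)$ candidates, so $t$ exists.

Set $X_Q=\{c_0,\dots,c_k,t\}$ for a path $Q$. For a cycle, let $X_Q$ be its set of candidates. These sets are pairwise disjoint, so Lemma 2.2 applies. We claim that every path satisfies

$$R_v(Q)\ \le\ 2L_v(c_0)+\sum_{i=1}^{k-1}d(v,c_i)+2G(Q). \tag{2}$$

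To prove this, abbreviate $e(c)=d(c,p_1)$ and $w(c)=w_v(p_1,c)$, and let

$$s=\sum_{i=2}^k\big[d(c_{i-1},p_i)-d(c_i,p_i)\big].$$

The distances from $v$ telescope over $p_2,\dots,p_k$, which gives

$$R_v(Q)=w(c_0)-w(c_1)+d(v,c_1)-d(v,c_k)+s. \tag{3}$$

In the ranking $\succ_{v,p_1}$, let $x$ be the best of $\{c_0,c_1,t\}$ and let $y$ be the best of $\{c_0,c_k,t\}$. Both are ranked at least as high as $t$, so both are listed. Both are also ranked at least as high as $c_0$. Thus $(p_1,x)$ and $(p_1,y)$ are witnesses for $(v,c_0)$.

Consider two reassignments of the path. The first gives $x$ to $p_1$ and gives $c_i$ to $p_i$ for $i\ge2$. The second gives $y$ to $p_1$ and keeps $c_{i-1}$ at $p_i$ for $i\ge2$. Both are injective maps into $X_Q$, so

$$e(c_0)-e(x)+s\le G(Q)\qquad\text{and}\qquad e(c_0)-e(y)\le G(Q). \tag{4}$$

We now bound the loss once through $x$ and once through $y$. Since $w(x)\le w(c_1)$, equation (3) and Lemma 3.2 give

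$$R_v(Q)\le 2L_v(c_0)+2\big[e(c_0)-e(x)\big]+d(v,c_1)-d(v,c_k)+s. \tag{5}$$

If $k=1$, then $c_1=c_k$ and $s=0$, so (2) follows from (4) and (5).

Suppose that $k\ge2$. The triangle inequality gives $e(c_k)\le d(c_k,v)+d(v,c_1)+e(c_1)$. Therefore

$$w(y)\le w(c_k)\le w(c_1)+2d(v,c_k).$$

Substituting this into (3) and applying Lemma 3.2 again, we get

$$R_v(Q)\le 2L_v(c_0)+2\big[e(c_0)-e(y)\big]+d(v,c_1)+d(v,c_k)+s. \tag{6}$$

When we average (5) and (6), the distance $d(v,c_k)$ cancels:

$$R_v(Q)\le 2L_v(c_0)+d(v,c_1)+\big[e(c_0)-e(x)+s\big]+\big[e(c_0)-e(y)\big].$$

By (4), each bracket is at most $G(Q)$. This proves (2).

It remains to add up the components. Let $S_1=\operatorname{cand}(M)\setminus\operatorname{cand}(O)$ and $S_2=\operatorname{cand}(M)\cap\operatorname{cand}(O)$. The first candidates of the paths form $S_1$, and their interior candidates lie in $S_2$. Using (2) and Lemma 2.2,

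$$\operatorname{cost}_v(M)-\operatorname{cost}_v(O)\le 2\sum_{c\in S_1}L_v(c)+\sum_{c\in S_2}d(v,c)+2\big[\operatorname{fit}(M)-F\big].$$

For $c\in S_2$, write $d(v,c)=L_v(c)+[d(v,c)-L_v(c)]$. Both parts are nonnegative for every candidate, by Lemma 3.2. The right side is therefore at most

$$2\sum_{c\in\operatorname{cand}(M)}L_v(c)+2\big[\operatorname{fit}(M)-F\big]+\sum_{c\in\operatorname{cand}(O)}\big[d(v,c)-L_v(c)\big].$$

This equals $2\operatorname{est}_v(M)-2F+\operatorname{cost}_v(O)-\operatorname{est}_v(O)$, as required. ∎

We can now prove the main result.

**Theorem 3.4.** *For all $m\ge\ell\ge1$, Optimistic Matching has distortion at most 2 for $(m,\ell)$-line-up elections. It runs in polynomial time and uses only the locations and the first $\min\{m,3\ell\}$ entries of each voter ranking. No deterministic mechanism guarantees a constant smaller than 2 for all $m$ and $\ell$, even with the locations and full voter preferences.*

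*Proof.* Fix a consistent metric and an optimal matching $O$.

Suppose first that $\operatorname{est}(M_1)\le 2nF$. Summing Lemma 3.3 over the voters gives

$$\operatorname{cost}(M_1)\le 2\operatorname{cost}(O)+\big[\operatorname{est}(M_1)-\operatorname{est}(O)\big]+\big[\operatorname{est}(M_1)-2nF\big].$$

The first bracket is nonpositive by the choice of $M_1$. The second is nonpositive by assumption.

Suppose instead that $\operatorname{est}(M_1)>2nF$. Then $\operatorname{cost}(O)\ge\operatorname{est}(O)\ge\operatorname{est}(M_1)>2nF$. By Lemma 2.1,

$$\operatorname{cost}(M_0)\le\operatorname{cost}(O)+2nF\le 2\operatorname{cost}(O).$$

All values $L_v(c)$ can be computed with $O(nm\ell^2)$ arithmetic operations. The matchings $M_0$ and $M_1$ are minimum-weight bipartite matchings, for the edge weights $d(c,p)$ and $n\,d(c,p)+\sum_vL_v(c)$ respectively.

The lower bound follows from Theorem 3.1 as $m\to\infty$. ∎

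The proof uses the freedom to reassign different components independently. Without it, the theorem is false. On a line, put $p_1,A,A'$ at 0 and $p_2,B,B'$ at 1, and allow only the two tickets $(A,A')$ and $(B,B')$. A single voter ranks $A,A'$ first for $p_1$ and ranks $B,B'$ first for $p_2$. She may be located at either 0 or 1. The ticket at her location costs 1 and the other costs 3, so every deterministic choice has distortion at least 3.

## 4 Minimizing the Maximum Cost

We keep the locations and the voter preferences, and change the objective. Fix weights $\alpha_1\ge\dots\ge\alpha_n\ge0$ with sum 1. For $z\in\mathbb R^n$, let

$$\Phi(z)=\sum_{i=1}^n\alpha_iz_{(i)},$$

where $z_{(i)}$ is the $i$-th largest entry of $z$. Examples are the maximum, the average, and the average of the $k$ largest entries. Write $\Phi(M,d)$ for $\Phi$ applied to the voters' costs for $M$ under $d$. Distortion is defined as before, with this objective in place of the social cost.

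The function $\Phi$ is the maximum of $\sum_i\alpha_iz_{\pi(i)}$ over permutations $\pi$. It is therefore monotone, subadditive, and positively homogeneous. Adding a constant to every entry adds the same constant to $\Phi$.

The negative term $-\operatorname{est}_v(O)$ in Lemma 3.3 is useful in a sum, but does not pass through a maximum. We replace that lemma by a comparison between two consistent metrics.

**Lemma 4.1.** *Let $d$ and $\hat d$ be consistent with the same locations and the same full voter preferences. Write $\operatorname{cost}_v$ and $\widehat{\operatorname{cost}}_v$ for the costs under $d$ and $\hat d$. For every voter $v$ and all matchings $M$ and $O$,*

$$\operatorname{cost}_v(M)\le \operatorname{cost}_v(O)+2\big[\widehat{\operatorname{cost}}_v(M)-F\big].$$

*Proof.* Apply Lemma 2.2 with $X_Q$ equal to the set of candidates of $Q$. For a path as in (1), let

$$a=\sum_{i=0}^{k-1}\hat d(v,c_i),\qquad s_i=d(c_{i-1},p_i)-d(c_i,p_i).$$

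Its loss under $d$ is

$$R_v(Q)=d(v,c_0)-d(v,c_k)+\sum_{i=1}^ks_i.$$

We show that $R_v(Q)\le 2a+2G(Q)$. Recall that $d$ and $\hat d$ agree on $\mathcal C\cup\mathcal P$.

*Case 1: $c_k\succ_{v,p_k}c_{k-1}$.* Consistency of $\hat d$ gives $\hat d(v,c_k)\le\hat d(v,c_{k-1})+s_k$. Hence

$$d(v,c_0)-d(v,c_k)\le d(c_0,c_k)\le \hat d(v,c_0)+\hat d(v,c_{k-1})+s_k\le 2a+s_k.$$

Reassigning only $p_k$ to $c_k$ shows that $s_k\le G(Q)$. Reassigning the whole path as in $O$ shows that $\sum_is_i\le G(Q)$. Thus $R_v(Q)\le2a+2G(Q)$.

*Case 2: $c_{k-1}\succ_{v,p_k}c_k$.* The loss at $p_k$ is nonpositive. If $k=1$, we are done. Otherwise,

$$R_v(Q)\le d(v,c_0)-d(v,c_{k-1})+\sum_{i<k}s_i\le d(c_0,c_{k-1})+\sum_{i<k}s_i.$$

Assign $c_i$ to $p_i$ for $i<k$, and assign $c_0$ to $p_k$. This reassignment shows that

$$\sum_{i<k}s_i\le G(Q)+d(c_0,p_k)-d(c_{k-1},p_k)\le G(Q)+d(c_0,c_{k-1}).$$

Since $k\ge2$, we have $d(c_0,c_{k-1})\le\hat d(v,c_0)+\hat d(v,c_{k-1})\le a$. Thus $R_v(Q)\le 2a+G(Q)$.

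Summing over all components and using Lemma 2.2, we obtain

$$\operatorname{cost}_v(M)-\operatorname{cost}_v(O)\le2\sum_{c\in\operatorname{cand}(M)}\hat d(v,c)+2\big[\operatorname{fit}(M)-F\big]=2\big[\widehat{\operatorname{cost}}_v(M)-F\big].\qquad∎$$

**Theorem 4.2.** *For each objective $\Phi$ as above, there is a deterministic mechanism with distortion at most 2 for all $(m,\ell)$-line-up elections, given the locations and full voter preferences. For the maximum cost, no deterministic mechanism with this information does better, for any $\ell\ge1$ and $m\ge2\ell$.*

*Proof.* Choose a matching $\hat M$ and a consistent metric $\hat d$ that jointly minimize $\Phi(\hat M,\hat d)$, and let $W$ be the minimum. For a fixed matching this is a feasible linear program that is bounded below. The minimum is therefore attained, and it can be found by trying all of the at most $m^\ell$ matchings. Return $\hat M$ if $W\le2F$, and return $M_0$ otherwise.

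Let $d$ be the true metric and $O$ an optimal matching for it. Then $W\le\Phi(O,d)$. If $W\le2F$, Lemma 4.1 and the properties of $\Phi$ give

$$\Phi(\hat M,d)\le\Phi(O,d)+2(W-F)\le\Phi(O,d)+W\le2\Phi(O,d).$$

If $W>2F$, Lemma 2.1 gives $\Phi(M_0,d)\le\Phi(O,d)+2F\le2\Phi(O,d)$.

For the lower bound, put all positions at the center of a star with unit edges, and put one candidate at each of its $m$ leaves. For every ordering of the candidates, include a voter who reports that ordering for all positions. Let $M$ be the output, and choose a matching $O$ that uses none of its candidates.

Some voter $v$ ranks the candidates of $O$ above all others. Join her to those candidates by unit edges, place all other voters at the center, and use shortest-path distances. Voter $v$ is at distance 1 from the candidates of $O$ and at distance 3 from the rest. Every other voter is indifferent among all candidates, so the metric is consistent. Every voter pays $2\ell$ for $O$, while $v$ pays $4\ell$ for $M$. ∎

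## 5 Knowing Only Ordinal Preferences

We return to the social cost and give two tight bounds that use no distances. Both rely on the procedure behind Plurality Veto [13].

**Lemma 5.1** ([13]). *Take a multiset $Z$ of $N$ candidates, called nominations, and a list of $N$ rankings. One can find a winner $A\in Z$ and a bijection between the rankings and the nominations such that each ranking places $A$ at least as high as its paired nomination.*

*Proof.* Let each ranking in turn delete its least preferred remaining nomination, and pair it with that nomination. Let $A$ be the last nomination deleted. It was present at every turn, which gives the claim. ∎

For one position with voter and position preferences, [12] proves a tight bound of 2 when there are two candidates. The same bound holds for any number.

**Theorem 5.2.** *For $(m,1)$-line-up elections, there is a mechanism with distortion at most 2 that uses only the voter preferences and the identity of a candidate closest to the position. No smaller constant holds for all $m$ for any deterministic mechanism, even with full voter and position preferences.*

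*Proof.* Let $p$ be the position, $b$ a candidate closest to it, and $t_u$ the first choice of voter $u$. Let $Z$ consist of the $n$ first choices and $n$ copies of $b$. Apply Lemma 5.1 with two copies of each voter's ranking, and return the winner $A$.

Let $o$ be an optimal candidate. If a copy of $v$ is paired with $t_u$, then

$$w_v(p,A)\le w_v(p,t_u)\le d(v,u)+w_u(p,o)\le w_v(p,o)+2d(u,o).$$

If it is paired with one of the $n$ added copies of $b$, then

$$w_v(p,A)\le w_v(p,b)\le d(v,p)+2d(b,p)\le w_v(p,o)+2d(o,p).$$

Adding all $2n$ inequalities gives

$$2\operatorname{cost}(A)\le2\operatorname{cost}(o)+2\sum_ud(u,o)+2n\,d(o,p)=4\operatorname{cost}(o).$$

Position preferences can be computed from the locations, so the lower bound follows from Theorem 3.1. ∎

Finally, consider two positions and voter preferences alone. Two ordinary elections in a row can give the first position the candidate that the second one needed. We limit the resulting loss by drawing the nominations for *both* elections from the rankings for the first position.

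**Theorem 5.3.** *For $(m,2)$-line-up elections, there is a mechanism with distortion at most 3 that uses only the voter preferences. No deterministic mechanism with this information does better, even with two candidates and one voter.*

*Proof.* Let the positions be $p$ and $q$. The mechanism has two rounds.

1. Each voter $u$ nominates her first choice $t_u$ for $p$. Apply Lemma 5.1 with the rankings for $p$, and assign the winner $A$ to $p$.
2. Each voter $u$ nominates her first choice $t'_u$ **for $p$** in $\mathcal C\setminus\{A\}$. Apply Lemma 5.1 with the rankings **for $q$**, and assign the winner $B$ to $q$.

For a point $x$, write $f(x)=\sum_vd(v,x)$. For a position $r$, write $W(r,c)=\sum_vw_v(r,c)$. Suppose the optimum assigns $o$ to $p$ and $o'$ to $q$, and set $X=W(p,o)$ and $Y=W(q,o')$. Then $f(p)\le X$, $f(q)\le Y$, and $f(o')\le Y$.

If $v$ is paired with $t_u$ in the first round, then

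$$w_v(p,A)\le d(v,u)+w_u(p,t_u)\le d(v,o')+d(u,o')+w_u(p,o).$$

Summing over the pairs gives

$$W(p,A)\le X+2Y. \tag{7}$$

If $v$ is paired with $t'_u$ in the second round, then for every $c\ne A$,

$$\begin{aligned}w_v(q,B)&\le d(v,t'_u)+d(t'_u,q)\\&\le\big[d(v,p)+d(p,t'_u)\big]+\big[d(t'_u,u)+d(u,q)\big]\\&\le d(v,p)+d(u,q)+w_u(p,c).\end{aligned}$$

Summing over the pairs gives

$$W(q,B)\le X+Y+W(p,c)\qquad\text{for every }c\ne A. \tag{8}$$

If $A\ne o$, use (7) and take $c=o$ in (8). The total cost is at most $3X+3Y$.

If $A=o$, then $W(p,A)=X$, and we may take $c=o'$ in (8). The triangle inequality gives $W(p,o')\le f(p)+2f(o')\le X+2Y$. The total cost is again at most $3X+3Y$.

For the lower bound, let a single voter rank $A$ above $B$ for both positions. Without loss of generality, the mechanism assigns $A$ to $p$. On a line, put the voter, $A$, and $q$ at 0, and put $B$ and $p$ at 1. This metric is consistent. The output costs 3 and the other matching costs 1. ∎

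## 6 Conclusion and Future Work

With voter preferences and the locations of candidates and positions, the optimal deterministic distortion of line-up elections is 2, both for the social cost and for the maximum cost. The advantage over standard elections that [12] found for one position therefore persists for any number of positions.

Several questions remain open. What is the optimal deterministic distortion from voter preferences alone when $\ell\ge3$, or from position preferences alone? Can the two kinds of ordinal information together beat 3 for every $\ell$? Our lower bound for the social cost uses one position, so a better guarantee may hold when $\ell$ is large. We also do not know whether distortion 2 for the maximum cost can be achieved in polynomial time.
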